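# A Union Bound Suffices: Quadratic Memory for Optimal Query Complexity in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Zhang and Jaillet proved that a deterministic algorithm with $d^{2-\delta}$ bits of memory needs $\tilde\Omega(d^{1+\delta/3})$ first-order queries to minimize $1$-Lipschitz convex functions on the $d$-dimensional unit ball to accuracy $1/d^4$. We give a short proof of this theorem. In the same model and at the same accuracy, it yields the larger bound $\Omega(d^{1+\delta/2})$ for every $\delta\in[0,1]$. The proof combines the classical deterministic resisting oracle, run in about $\sqrt M$ coordinates when the memory is $M$, with one union bound over a Gaussian matrix. It needs no auxiliary game, entropy computation or concentration of measure. The same union bound gives their trade-off for the feasibility problem, with $\Omega(d^{1+\delta})$ queries and no logarithmic loss.

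## 1 Introduction

In first-order convex optimization, an algorithm looks for an $\epsilon$-minimizer of an unknown $1$-Lipschitz convex function on the unit ball of $\mathbb R^d$. Each query reveals the value and one subgradient at a chosen point. For $\epsilon\ll1/\sqrt d$, the optimal number of queries is $\Theta(d\log 1/\epsilon)$ [1]. The center-of-mass method attains this rate with $O(d^2\log^2 1/\epsilon)$ bits of memory, whereas gradient descent keeps $O(d\log1/\epsilon)$ bits and uses $O(1/\epsilon^2)$ queries. This contrast led Woodworth and Srebro to the following problem.

**Question ([2]).** Can the optimal query complexity be reached, up to logarithmic factors, with $O(d^{2-\delta})$ bits of memory for some $\delta>0$?

Blanchard, Zhang and Jaillet [4, Theorem 1] showed that for deterministic algorithms it cannot: at accuracy $1/d^4$, such a memory forces $\tilde\Omega(d^{1+\delta/3})$ queries. Our aim is an elementary proof of their theorem, which we obtain in the following stronger form. Throughout, $d\ge32$, logarithms are in base $2$, and implied constants are universal.

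**Theorem 1.** *A deterministic $M$-bit algorithm that minimizes every $1$-Lipschitz convex function on the unit ball to accuracy $\epsilon=1/d^4$ makes*
$$\Omega\left(\frac{d^2}{\sqrt{d+M/\log d}}\right)$$
*queries in the worst case. In particular, for every $\delta\in[0,1]$, if $M\le d^{2-\delta}$ then it makes $\Omega(d^{1+\delta/2})$ queries.*

Cutting-plane methods also solve the feasibility problem, in which one must find a point of a convex set from separating hyperplanes alone. For this problem [4, Theorem 2] gives the steeper bound $\tilde\Omega(d^{1+\delta})$. A small change to our construction recovers it.

**Theorem 2.** *A deterministic $M$-bit algorithm that solves the feasibility problem on the unit ball with accuracy $\epsilon=1/(48d^2\sqrt d)$ makes*
$$\Omega\left(\frac{d^3}{d+M/\log d}\right)$$
*queries in the worst case. In particular, for every $\delta\in[0,1]$, if $M\le d^{2-\delta}$ then it makes $\Omega(d^{1+\delta})$ queries.*

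### 1.1 Literature review

The first trade-off is due to Marsden, Sharan, Sidford and Valiant [3]. They showed that randomized algorithms with $d^{1.25-\delta}$ bits need $\tilde\Omega(d^{1+4\delta/3})$ queries. After [4] reached quadratic memory for deterministic algorithms, Chen and Peng [5] did so for randomized ones, with $d^{1+\delta/6-o(1)}$ queries at quasi-polynomially small accuracy.

The strongest bounds we know for convex optimization are those of Menart, Nikolov and Shamir [6]. For randomized algorithms they prove $\tilde\Omega(d^2/\sqrt M)$ at inverse-polynomial accuracy. For deterministic algorithms they prove $\tilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$ at accuracy $1/(4d^{6.5})$. The exponent in Theorem 1 is therefore known if the accuracy may be a smaller power of $d$, and we do not recover either of their theorems. Our contribution is the proof, which works at the accuracy $1/d^4$ of [4].

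For the feasibility problem, Blanchard [7] and Yu and Blanchard [8] obtain much larger lower bounds as $\epsilon$ decreases, using nested multi-layer constructions.

**Comparison with [3, 4, 6].** Several ingredients below are borrowed.

- From [3] we take the maximum of a random barrier and a Nemirovski function [9]. We also take the principle that a short stretch of a run cannot contain many robustly independent queries that pass the barrier.
- From [4] we take exploratory queries, and the use of discretized Nemirovski vectors chosen nearly orthogonal to them. Resisting oracles go back to [1].
- In [6], Nemirovski vectors are drawn from nets of random subspaces and kept nearly orthogonal to the directions of several rounds, which permits small offsets. One step of that proof, [6, Lemma 2], is a union bound over messages.
- Cutting a computation into short windows and summing over their initial states is the method of Borodin and Cook [10].

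The proofs in [3, 4, 5, 6] all reduce optimization to a game. In [4], the Nemirovski vectors are random and have two scales of offsets. Concentration bounds show that the oracle is consistent, and a martingale argument locates a good point. The game is then analyzed through mutual information, using an equal-area partition of the sphere and a singular-value lemma. The deterministic bound of [6] also uses random vectors and two scales of offsets. Its game requires controlling the posterior of the matrix after the message, the hint and each query.

None of these steps appears here. Our adversary is deterministic, its consistency is one inequality, and the good point is explicit. Proposition 7 replaces both the game and the reduction to it.

### 1.2 Outline of paper

Section 2 fixes the model and explains the ideas. Section 3 contains the whole proof of Theorem 1, and Section 4 adapts it to prove Theorem 2.

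## 2 Formal setup and overview of techniques

We work in the model of [4].

**Definition 3 ($M$-bit deterministic algorithm).** Such an algorithm has a state in $\{0,1\}^M$, initially $s_0=0^M$, and two arbitrary maps $\psi_{query}$ and $\psi_{update}$. Against an oracle $\mathcal O$, step $t$ is
$$q_t=\psi_{query}(s_{t-1})\in\mathbb R^d,\qquad s_t=\psi_{update}(s_{t-1},q_t,\mathcal O(q_t)).$$
When the algorithm stops, it outputs its last query.

Responses are exact, and queries may lie outside the unit ball.

**Convex optimization.** The oracle returns $f(x)$ and a subgradient of $f$ at $x$. An algorithm has accuracy $\epsilon$ if, for every $1$-Lipschitz convex $f:\mathbb R^d\to\mathbb R$ and every such oracle, it outputs a point of the unit ball with value at most $\min_{\|x\|\le1}f(x)+\epsilon$.

**Feasibility problem.** For a convex subset $Q$ of the unit ball, the oracle returns $\mathsf{Success}$ if $x\in Q$. Otherwise it returns a vector $g$ with $g^\top(x-x')>0$ for all $x'\in Q$. An algorithm has accuracy $\epsilon$ if it outputs a point of $Q$ whenever $Q$ contains a ball of radius $\epsilon$.

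### 2.1 Overview of proof techniques

We ignore logarithms in this overview.

**A graph as barrier.** We split the variable as $x=(y,z)$ and penalize $\|z-Ay\|_\infty$ for a random matrix $A$. The Nemirovski function depends on $y$ only. Every $y$ lifts to the unpenalized point $(y,Ay)$, so the adversary may choose its vectors with no regard to their position relative to $A$. In particular, they need not be random.

**A resisting oracle in few coordinates.** The classical adversary forces $N$ robustly independent queries near the graph while using only $2N$ coordinates of $y$. After rounding, its entire function is described by about $N^2$ bits. We take $N\approx\sqrt M$, so that enumerating these functions costs no more than enumerating memory states. We then never have to ask what the adaptive choices reveal about $A$.

**Counting replays.** A window of $d/4$ queries can be replayed from the initial state, the Nemirovski function and at most half of the rows of $A$. For a fixed replay, $k$ robustly independent queries fit the remaining rows with probability $2^{-\Omega(kd)}$. A union bound rules this out for some $k\approx M/d$. The run therefore has about $N/k$ windows at least, or $dN/k\approx d^2/\sqrt M$ queries.

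## 3 Memory-constrained convex optimization

Let $m=\lfloor d/4\rfloor\ge d/5$ and $r=d-2m\geq 2m$. We write points as $x=(y,z)\in\mathbb R^r\times\mathbb R^{2m}$. A matrix $A\in\mathbb R^{2m\times r}$ has rows $a_1,\dots,a_{2m}$ and operator norm $\|A\|$.

We discretize with nets. For $0<\beta\le1$, the unit sphere of an $n$-dimensional space has a *$\beta$-net* of size at most $(3/\beta)^n$, that is, a subset within distance $\beta$ of every point of the sphere. Indeed, a maximal $\beta$-separated subset is a net, and the balls of radius $\beta/2$ around its points have disjoint interiors and lie in a ball of radius $3/2$.

The following notion links the two halves of the proof.

**Definition 4.** Points $x_1,\dots,x_\ell$, with $x_j=(y_j,z_j)$, form a *$\beta$-chain* for $A$ if for all $j\le\ell$,
$$\|z_j-Ay_j\|_\infty\le\beta/d^2\qquad\text{and}\qquad \operatorname{dist}\big(y_j,\operatorname{Span}(y_1,\dots,y_{j-1})\big)\ge\beta .$$
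A run *contains* the chain if the chain is a subsequence of its queries.

Every subsequence of a $\beta$-chain is again a $\beta$-chain.

### 3.1 Definition of the hard functions

Fix an integer $1\le N\le d/32$, and set
$$\beta=\frac1{40N^{3/2}},\qquad \eta=\frac{\beta}{6d^2}.$$
Let $E\subset\mathbb R^r$ be spanned by the first $2N$ coordinate vectors. Let $\mathcal D$ be a $\beta$-net of its unit sphere as above, and let $\mathcal V=\mathcal D^N$. Since $3/\beta=120N^{3/2}\le d^{3/2}$,
$$|\mathcal V|\le d^{3N^2}.\tag{1}$$
For a list $v=(v_1,\dots,v_j)$ of vectors of $\mathcal D$, define
$$W_A(x)=\max\Big\{\|x\|-1,\ \tfrac12\|z-Ay\|_\infty-\eta\Big\},\qquad
F_{A,v}(x)=\max\Big\{W_A(x),\ \eta\max_{l\le j}\big(v_l^\top y-7\beta l\big)\Big\}.$$

We order the pieces of this maximum as follows: first $\|x\|-1$, then the row pieces $\pm\frac12(z^{(i)}-a_i^\top y)-\eta$ in a fixed order, then the Nemirovski pieces by increasing $l$. Here $z^{(i)}$ is the $i$-th coordinate of $z$. The oracle $\mathcal O_{A,v}$ returns the value and gradient of the first maximal piece. This is well defined because $\|x\|-1$ is not maximal at $x=0$. If $\|A\|\le1$, every piece is convex and $1$-Lipschitz, and so is $F_{A,v}$.

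Call $x$ *informative* if $\|x\|\le2$ and $\|z-Ay\|_\infty\le\beta/d^2=6\eta$. Then
$$x\text{ is not informative}\quad\Longrightarrow\quad W_A(x)>\eta\|x\|.\tag{2}$$
Indeed, if $\|x\|>2$ then $\|x\|-1>\|x\|/2$. Otherwise the second term of $W_A$ exceeds $2\eta\ge\eta\|x\|$.

Given $A$ and an algorithm, the following procedure builds a list $v\in\mathcal V$.

> **Procedure 1.** For each period $j=1,\dots,N$:
>
> 1. Choose a unit vector $u_j\in E$ orthogonal to $u_1,\dots,u_{j-1}$ and to $y_1,\dots,y_{j-1}$. Choose $v_j\in\mathcal D$ with $\|v_j-u_j\|\le\beta$.
> 2. Answer queries with $\mathcal O_{A,(v_1,\dots,v_j)}$ until an informative query $(y,z)$ satisfies $\operatorname{dist}(y,\operatorname{Span}(y_1,\dots,y_{j-1}))\ge\beta$. Call this *exploratory* query $x_j=(y_j,z_j)$, and pass it unanswered to the next period.
>
> If period $j$ never ends, because the algorithm stops or never makes such a query, set $y_j=\dots=y_N=0$ and complete the list using step 1 alone.

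Step 1 is always possible, since it imposes at most $2N-2$ linear conditions on $E$.

### 3.2 Validity of the procedure

We first record a point that is good for all the Nemirovski pieces. Suppose that $\|A\|\le1$, that $u_1,\dots,u_N$ are orthonormal, and that $\|v_j-u_j\|\le\beta$ for all $j$. Put $\bar y=-\frac1{2\sqrt N}\sum_j u_j$ and $\bar x=(\bar y,A\bar y)$. Since $\|\bar y\|=1/2$,
$$\|\bar x\|\le\frac1{\sqrt2}\qquad\text{and}\qquad v_j^\top\bar y\le-\frac1{2\sqrt N}+\frac\beta2\quad\text{for all }j\le N.\tag{3}$$

**Proposition 5.** *Suppose that an algorithm has accuracy $1/d^4$ for convex optimization. For every $A$ with $\|A\|\le1$, there is $v\in\mathcal V$ such that its run against $\mathcal O_{A,v}$ contains a $\beta$-chain of length $N$.*

**Proof.** Let $v$ be the list built by Procedure 1, and let $x=(y,z)$ be a query answered in period $j$. We claim that the answer equals $\mathcal O_{A,v}(x)$, and that
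$$F_{A,v}(x)\ge-\frac{\eta}{4\sqrt N}.\tag{4}$$

If $x$ is not informative, then by (2) $W_A(x)$ is positive and exceeds every Nemirovski piece. Both claims follow.

If $x$ is informative, then $y$ is within $\beta$ of $\operatorname{Span}(y_1,\dots,y_{j-1})$. For $l\ge j$ the vector $u_l$ is orthogonal to this span, so $|v_l^\top y|\le|u_l^\top y|+\beta\|y\|\le3\beta$. Hence, for $l>j$,
$$v_l^\top y-7\beta l\ \le\ -4\beta-7\beta j\ <\ v_j^\top y-7\beta j .$$
The pieces added later are thus not maximal at $x$, and they do not change the answer. Moreover, piece $j$ gives $F_{A,v}(x)\ge-\eta\beta(3+7j)\ge-10\eta\beta N$, which is (4).

By induction on time, the run in the procedure is an initial segment of the run against $\mathcal O_{A,v}$. By (3), $W_A(\bar x)=-\eta$ and $F_{A,v}(\bar x)\le-\eta/(2\sqrt N)$. So the value of each answered query exceeds the minimum on the unit ball by at least
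$$\frac\eta{4\sqrt N}=\frac1{960\,d^2N^2}>\frac1{d^4}.$$
The algorithm must eventually make a better query, so the procedure cannot answer its whole run. Therefore all $N$ periods end. The exploratory queries $x_1,\dots,x_N$ form a $\beta$-chain by construction. ∎

### 3.3 Query lower bound for chains

The memory argument uses only one property of the oracles.

**Definition 6.** Consider oracles $\mathcal O_{A,v}$ indexed by matrices $A$ and by $v$ in a finite set $\mathcal V$. The family *reads one row at a time* if there are maps $R_{v,i}$, not depending on $A$, such that for all $A,v,x$,
$$\mathcal O_{A,v}(x)=R_{v,i}(x,a_i)\quad\text{for some }i\in[2m].$$

The index $i$ may depend arbitrarily on $A$, $v$ and $x$. The oracles of Section 3.1 have this property. Let $R_{v,i}(x,a_i)$ be the response after the pieces of all other rows are deleted. If the first maximal piece comes from a row, take $i$ to be that row. Otherwise any $i$ works.

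For the rest of the paper, set
$$k=4+\left\lceil\frac{2M}{m\log d}\right\rceil,\qquad\text{so that}\qquad 2^M\le d^{(k-4)m/2}\quad\text{and}\quad dk\le 5d+\frac{10M}{\log d}.\tag{5}$$

**Proposition 7.** *Fix an $M$-bit deterministic algorithm, a number $\beta>0$, and a family of oracles that reads one row at a time, with $|\mathcal V|\le d^{km/2}$. There is a matrix $A$ with $\|A\|\le1$ such that, for every $v\in\mathcal V$, each $\beta$-chain of length $k$ in the run against $\mathcal O_{A,v}$ stretches over more than $m$ consecutive queries.*

**Proof.** *The matrix.* Let $G\in\mathbb R^{2m\times r}$ have independent $\mathcal N(0,1/d^2)$ entries and rows $g_i$. Obtain $A$ by rounding each entry toward zero to a multiple of some $\tau>0$. The range of $\psi_{query}$ is finite, so we can fix $\tau$ such that $|(a_i-g_i)^\top y|\le\beta/(4d^2)$ for every possible query $(y,z)$. The rounding serves only to make the events below measurable for arbitrary update maps. Since $\|A\|\le\|G\|_F$ and $\mathbb E\|G\|_F^2=2mr/d^2\le1/4$, Markov's inequality gives $\mathbb P(\|A\|>1)\le1/4$.

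*Scripts.* A *script* consists of a state $\sigma_0\in\{0,1\}^M$, an element $v\in\mathcal V$, indices $i_1,\dots,i_m\in[2m]$, and a set $J\subseteq[m]$ of size $k$. By (5), the number of scripts is at most
$$2^M\,|\mathcal V|\,(2m)^m\,2^m\le d^{(k-4)m/2}\,d^{km/2}\,d^m=d^{(k-1)m}.$$
The *replay* of a script is the sequence
$$q_t=\psi_{query}(\sigma_{t-1}),\qquad \sigma_t=\psi_{update}\big(\sigma_{t-1},q_t,R_{v,i_t}(q_t,a_{i_t})\big),\qquad t=1,\dots,m.$$
It is defined whether or not it agrees with an actual run, and it depends on $A$ only through $a_{i_1},\dots,a_{i_m}$. Call the script *bad* if $(q_t)_{t\in J}$ is a $\beta$-chain for $A$.

By Definition 6, any window of at most $m$ consecutive queries of an actual run, for any $v$, is the beginning of a replay. It therefore suffices to find $A$ with $\|A\|\le1$ and no bad script.

*The union bound.* Fix a script and condition on $g_{i_1},\dots,g_{i_m}$. This fixes the points $(q_t)_{t\in J}$, which we write as $(y_1,z_1),\dots,(y_k,z_k)$. We may assume that they satisfy the distance condition of Definition 4, since otherwise the script is not bad.

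At least $m$ rows $g_i$ have not been conditioned on, and they remain independent Gaussian vectors. For the script to be bad, each of them must satisfy
$$\big|g_i^\top y_j-z_j^{(i)}\big|\le\frac{5\beta}{4d^2},\qquad j=1,\dots,k.\tag{6}$$
Given $g_i^\top y_1,\dots,g_i^\top y_{j-1}$, the variable $g_i^\top y_j$ is Gaussian with standard deviation
$$\frac1d\operatorname{dist}\big(y_j,\operatorname{Span}(y_1,\dots,y_{j-1})\big)\ge\frac\beta d.$$
Bounding its density, we see that the $j$-th inequality of (6) has conditional probability at most
$$\frac{5\beta}{2d^2}\cdot\frac{d}{\beta\sqrt{2\pi}}<\frac1d.$$
Multiplying over $j$ and over the rows, the script is bad with probability at most $d^{-km}$. The probability that $\|A\|>1$ or that some script is bad is thus at most $1/4+d^{-m}<1$. ∎

The main theorem follows by combining the two propositions.

**Proof of Theorem 1.** Let $T$ be the worst-case number of queries, and let $P=\big\lfloor\frac1{32}\sqrt{d/k}\big\rfloor$.

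Suppose first that $P\ge1$, so that $k\le d$. Take $N=Pk\le\sqrt{dk}/32\le d/32$. Then $3N^2\le3dk/1024\le km/2$, so (1) gives $|\mathcal V|\le d^{km/2}$. Let $A$ be given by Proposition 7, and then let $v$ be given by Proposition 5. The run against $\mathcal O_{A,v}$ contains a $\beta$-chain of length $Pk$. Cut it into $P$ successive chains of length $k$. Each stretches over more than $m$ queries, so
$$T\ge Pm\ge\frac d{320}\sqrt{d/k}.$$

If $P=0$, then $\sqrt{d/k}<32$. Proposition 5 with $A=0$ and $N=\lfloor d/32\rfloor$ gives $T\ge N\ge d/64$.

In both cases $T\ge2^{-11}d^2/\sqrt{dk}$, and (5) gives the first statement. If $M\le d^{2-\delta}$ with $\delta\in[0,1]$, then $d+M/\log d\le2d^{2-\delta}$, which gives the second. ∎

## 4 Memory-constrained feasibility problem

A separation oracle may report the first violated constraint, so appending constraints never changes its earlier cuts. Each new vector then has to be orthogonal only to the last $k$ exploratory queries. It fits in $2k$ coordinates, and we can afford a number of vectors proportional to $d$.

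### 4.1 Definition of the hard sets

Let $\epsilon=1/(48d^2\sqrt d)$ and $\beta=1/(24\sqrt d)$, so that $\beta/d^2=2\epsilon$. Fix integers $\ell,P\ge1$ with $N:=\ell P\le m$. Let $E_1,\dots,E_P\subset\mathbb R^r$ be spanned by disjoint blocks of $2\ell$ coordinate vectors, and let $\mathcal D_p$ be a $\beta$-net of the unit sphere of $E_p$ as in Section 3. Put $\mathcal V=\prod_{j=1}^N\mathcal D_{\lceil j/\ell\rceil}$. Since $3/\beta\le d^2$,
$$|\mathcal V|\le d^{4\ell^2P}.\tag{7}$$

For a list $v=(v_1,\dots,v_j)$, let $Q_{A,v}$ be defined by the following constraints, in this order:
$$\|x\|\le1;\qquad \pm(z^{(i)}-a_i^\top y)\le2\epsilon\quad(i\le2m);\qquad v_l^\top y\le-2\beta\quad(l=1,\dots,j).$$
The oracle $\mathcal O_{A,v}$ now returns the gradient of the left-hand side of the first violated constraint, or $\mathsf{Success}$ if there is none. By convexity, it is a separation oracle for $Q_{A,v}$. The family reads one row at a time, because deleting constraints other than the first violated one does not change the response.

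> **Procedure 2.** For each period $j=1,\dots,N$:
>
> 1. Choose a unit vector $u_j\in E_{\lceil j/\ell\rceil}$ orthogonal to $u_1,\dots,u_{j-1}$ and to $Y_j:=\operatorname{Span}(y_l:\max\{1,j-\ell\}\le l<j)$. Choose $v_j\in\mathcal D_{\lceil j/\ell\rceil}$ with $\|v_j-u_j\|\le\beta$.
> 2. Answer queries with $\mathcal O_{A,(v_1,\dots,v_j)}$ until a query lies in $Q_{A,(v_1,\dots,v_j)}$. Call it $x_j=(y_j,z_j)$, and pass it unanswered to the next period.
>
> If a period never ends, complete the list as in Procedure 1.

At most $\ell-1$ earlier vectors $u_l$ lie in the current block, and the others are orthogonal to that block. Step 1 thus imposes at most $2\ell-1$ conditions in dimension $2\ell$, and is always possible.

### 4.2 Validity of the procedure and query lower bound

**Proposition 8.** *Suppose that an algorithm has accuracy $\epsilon$ for the feasibility problem. For every $A$ with $\|A\|\le1$, there is $v\in\mathcal V$ such that its run against $\mathcal O_{A,v}$ contains $P$ $\beta$-chains of length $\ell$, each ending before the next begins.*

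**Proof.** Let $v$ be the list built by Procedure 2, and let $\bar x$ be as in (3). Since $1/(2\sqrt N)\ge12\beta$, every $x$ within distance $\epsilon$ of $\bar x$ satisfies
$$\|x\|\le\tfrac1{\sqrt2}+\epsilon\le1,\qquad|z^{(i)}-a_i^\top y|\le\sqrt2\,\epsilon,\qquad v_j^\top y\le-12\beta+\tfrac\beta2+\epsilon\le-2\beta .$$
So $Q_{A,v}$ contains a ball of radius $\epsilon$, and the run against $\mathcal O_{A,v}$ must query a point of $Q_{A,v}$.

Each query answered by the procedure violates a constraint already present, and later constraints come after it in the order. The query therefore lies outside $Q_{A,v}$, and its answer agrees with $\mathcal O_{A,v}$. It follows that all $N$ periods end.

Each $x_j$ satisfies $\|z_j-Ay_j\|_\infty\le\beta/d^2$ and $u_j^\top y_j\le v_j^\top y_j+\beta\le-\beta$. Since $u_j\perp Y_j$, we get $\operatorname{dist}(y_j,Y_j)\ge\beta$. In particular $x_j\ne x_{j-1}$, so these queries occur at strictly increasing times. Any $\ell$ consecutive terms of $x_1,\dots,x_N$ form a $\beta$-chain, and we cut the sequence into $P$ such groups. ∎

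**Proof of Theorem 2.** Let $T$ be the worst-case number of queries. Proposition 8 with $A=0$, $\ell=1$ and $P=m$ gives $T\ge m$.

Next take $\ell=k$ and $P=\lfloor m/(8k)\rfloor$, and suppose that $P\ge1$. By (7), $|\mathcal V|\le d^{km/2}$. Let $A$ be given by Proposition 7, and then let $v$ be given by Proposition 8. Each of the $P$ chains stretches over more than $m$ queries, so $T\ge Pm$. In all cases,
$$T\ge m\max\Big\{1,\Big\lfloor\frac m{8k}\Big\rfloor\Big\}\ge\frac{m^2}{16k}\ge\frac{d^3}{400\,dk}.$$
Both statements now follow from (5), as in the proof of Theorem 1. ∎

## References

[1] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[2] B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

[3] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022. arXiv:2203.15260.

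[4] M. Blanchard, J. Zhang and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. *COLT*, 2023. arXiv:2302.04963.

[5] X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023. arXiv:2306.12534.

[6] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[7] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

[8] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

[9] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

[10] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11(2):287–297, 1982.
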